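# Closing the Donut Hole: When Bad Data Alone Suffices for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, when a generative model can be learned from bad data alone. Ambient Diffusion Omni uses out-of-distribution data below a noise level $s$ and degraded data above a noise level $\sigma$. Between them lies the "donut hole", where it relies on clean samples. Suppose that the two sources have errors $\varepsilon$ and $\delta$, and that the target has intrinsic dimension $k$ in an arbitrary ambient dimension. We prove that the need for clean data changes at

$$\frac{\sigma}{s}=\Big(1+\Theta\big(\sqrt{\log(1/\varepsilon)/k}\,\big)\Big)\Big(1+\Theta\big(\sqrt{\log(1/\delta)/k}\,\big)\Big).$$

Below this threshold, the target can be learned in total variation with no clean samples. Above it, exponentially many clean samples are necessary, even with unlimited bad data, and we give an upper bound of matching form. The lower bound persists when the bad data has exactly the right crop marginals. The main tool is an inequality for the heat flow that does not depend on the ambient dimension. It limits how quickly noise can make two distinguishable distributions indistinguishable.

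## 1 Introduction

A diffusion model is trained on a range of noise levels, and different data can be used at different levels. Daras, Rodriguez-Munoz, Klivans, Torralba and Daskalakis [1] exploit this in Ambient Diffusion Omni (Ambient-o). Blurry images serve at high noise, which hides the blur. Images of the wrong subject serve at low noise, where only local texture matters. Neither kind is usable in between, and they call this the *donut paradox*.

This raises a basic question. Is clean data necessary in the hole, or is that an artifact of training each noise level by regression? If the hole can be crossed, bad data can replace clean data entirely. If it cannot, it sets a cost that no amount of bad data removes. The analysis in [1] compares two upper bounds at a single high noise level, so it does not decide between these possibilities.

We show that both occur, and we locate the boundary. Each source carries information beyond the range in which it can be used for training. A low-noise sampler with error $\varepsilon$ reaches upward by a factor $1+\Theta(\sqrt{\log(1/\varepsilon)/k})$ in noise level. High-noise data with bias $\delta$ reaches downward by a factor $1+\Theta(\sqrt{\log(1/\delta)/k})$. If the two extended ranges meet, no clean sample is needed. This holds with an unknown support, no smoothness assumption and no model of the corruption.

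If the ranges do not meet, exponentially many bits about the target can be hidden in the hole. The worst-case clean sample complexity is then the same as with no high-noise data at all, up to a constant factor in the noise level.

## 2 Background and Related Work

**Diffusion modeling.** We index the diffusion by the standard deviation of its noise. For a finite signed measure $\nu$ on $\mathbb R^d$, write $\nu_\tau=\nu\circledast\mathcal N(0,\tau^2I)$. Let $\|\nu\|$ be the total variation norm, so that $d_{\rm TV}(p,q)=\frac12\|p-q\|$. The map $\tau\mapsto\|\nu_\tau\|$ is nonincreasing. Throughout, $Z,Z'$ are independent standard Gaussian vectors, $\phi_\tau$ is the density of $\tau Z$, and $c,C$ are positive universal constants.

Running a learned reverse diffusion from level $s$ to level $t$ defines a Markov kernel $R$. Suppose that its denoisers $\hat h_\tau$ and the optimal denoisers $h_\tau$ of $p$ satisfy

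$$\int_t^s\tau^{-3}\,\mathbb E_{p_\tau}|\hat h_\tau-h_\tau|^2\,d\tau\le2\varepsilon^2.$$

Then the usual Girsanov argument [2] gives $d_{\rm TV}(p_sR,p_t)\le\varepsilon$. We will assume only this last inequality.

**Learning from imperfect data.** Wei et al. [3] apply Ambient-o to robotics. They prove high-noise contraction and low-noise locality for stationary Gaussians with power-law spectra. Other work refines the bad data or transports it toward a clean set [4, 5]. Kleutgens et al. [6] analyze mixing at low noise in discrete diffusion. They show that the denoiser of a mixture serves each component while the components can be told apart, an effect that also appears in our lower bound. We know of no earlier characterization of when the hole can be crossed, even in one dimension.

**What low-noise scores miss.** Scores at low noise are insensitive to the weights of separated modes [7], while scores at higher noise can recover those weights [8]. We ask what can be recovered when the intermediate levels are missing.

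**Codes, lattices and the backward heat equation.** A bit that can be decoded at noise $s$ but is hidden at noise $\sigma$ is a wiretap code [9]. Our hard instances use standard ingredients from that subject: random coding, soft covering [10] and lattice cosets [11]. For lattices, transference and smoothing bounds relate the two noise levels [12, 13, 14]. Theorem 4.5 is a statement of this kind for arbitrary measures.

Its proof starts from two classical ideas: the change of measure used in sphere-packing converses, and Hölder stability of analytic continuation [15]. Applied directly to the heat kernel, these give bounds exponential in the ambient dimension $d$. Most of our work goes into replacing $d$ by $k$ while keeping the optimal dependence on $\sigma/s$.

## 3 Method

**Problem setting.** Let $1\le k\le d$ be an integer. A set $S\subset\mathbb R^d$ has *intrinsic dimension at most $k$* if it is a union of at most $e^k$ affine subspaces, each of dimension at most $k$. Examples include:

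- the whole space, with $k=d$;
- any set of at most $e^k$ points;
- the $r$-sparse vectors, with $k=O(r\log d)$;
- a set containing the range of a ReLU generator with $r$ inputs, depth $D$ and width $w$, with $k=O(rD\log w)$.

Let $\mathcal P_k$ be the class of distributions that are supported on some such set and satisfy $\mathbb E|X|^2\le k$. The moment condition fixes the unit of noise.

Fix noise levels $0<s\le\sigma$ and a stopping level $t\in[0,s/2]$. A target $p\in\mathcal P_k$, an arbitrary distribution $q$ and a Markov kernel $R$ are *admissible* if

$$d_{\rm TV}(p_sR,\,p_t)\le\varepsilon,\qquad d_{\rm TV}(p_\sigma,\,q_\sigma)\le\delta. \tag{3.1}$$

Here $R$ is the sampler trained at low noise on out-of-distribution data, and $q$ is the degraded source. The levels $s$ and $\sigma$ correspond to the annotation times $t^{\max}$ and $t^{\min}$ of [1].

A learner knows the numerical parameters and the kernel $R$. It may draw any finite number of samples from $q$, and it receives $n$ clean samples from $p$. Let $n^\star$ be the least $n$ for which some learner outputs $\hat p$ with $\mathbb E\,d_{\rm TV}(\hat p,p_t)\le1/10$ on every admissible triple.

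**Using the low-noise sampler as a constraint.** We cannot generate by running $R$, because we have no samples at level $s$. However, $R$ nearly undoes the noise on $p$, and we can require the same of any candidate distribution.

> **Algorithm 1.**
> 1. Add noise of level $\sigma$ to the samples from $q$ and compute the estimate $\hat q$ of Lemma A.3.
> 2. Choose any $p'\in\mathcal P_k$ with $d_{\rm TV}(p'_sR,p'_t)\le\varepsilon$ and $d_{\rm TV}(p'_\sigma,\hat q)\le14\delta$.
> 3. Output $p'_t$. If no such $p'$ exists, output a fixed distribution.

Put $\nu=p-p'$. Markov kernels contract total variation, so the first constraint gives

$$\|\nu_t\|\le\|\nu_sR\|+4\varepsilon\le\|\nu_s\|+4\varepsilon. \tag{3.2}$$

Thus the error $\|\nu_\tau\|$ is almost constant on $[t,s]$. By the second constraint, it is almost zero at $\sigma$. The algorithm succeeds if the error cannot fall that abruptly.

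## 4 Theory

Define

$$a=\sqrt{\frac{\log(1/\varepsilon)}{k}},\qquad b=\sqrt{\frac{\log(1/\delta)}{k}}.$$

**Theorem 4.1 (Clean sample complexity of the hole).** *There are universal constants $c,C>0$ such that the following hold whenever $0<\varepsilon,\delta\le c$.*

*(i) If $\sigma/s\le(1+ca)(1+cb)$, then $n^\star=0$. Algorithm 1 succeeds with $d\,\big(k(1+1/\sigma)/\delta\big)^{Ck}$ bad samples. For $t=0$, its expected error is at most $C(\sqrt\varepsilon+\sqrt\delta)$.*

*(ii) If $\sigma/s\ge(1+Ca)(1+Cb)$ and $s(1+a)\le c$, then*

$$\Big(\frac{c}{s(1+a)}\Big)^k\le n^\star\le\Big(\frac{C}{s(1+a)}\Big)^k.$$

*The upper bound uses no samples from $q$. The lower bound holds even if $q$ is known and $R$ is the exact reverse diffusion of $q$.*

Setting $\varepsilon=\delta$ gives the accuracy needed to cross a given hole.

**Corollary 4.2.** *Let $\varepsilon=\delta\le c$ and $H=k(\sqrt{\sigma/s}-1)^2$. If $\log(1/\varepsilon)\ge CH$, no clean samples are needed. If $\log(1/\varepsilon)\le cH$ and $s(1+a)\le c$, the bounds in (ii) hold.*

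For a narrow hole, $H$ is of order $k(\sigma/s-1)^2$. For a wide hole, it is of order $k\sigma/s$.

**Each source reaches into the hole.** Part (i) rests on two lemmas, which are proved in the Appendix. In both, $\nu$ is a finite signed measure supported on a set $S$ of intrinsic dimension at most $k$. The parameter $\eta\in(0,1)$ is arbitrary, and $C_\eta$ depends only on $\eta$.

**Lemma 4.3 (Upward extension).** *For $0\le t\le s/2$, $u\ge0$ and $\theta=(1+u)s$,*

$$\|\nu_t\|-\|\nu_\theta\|\le\eta\|\nu\|+e^{C_\eta(1+ku^2)}\big(\|\nu_t\|-\|\nu_s\|\big).$$

**Lemma 4.4 (Downward extension).** *For $v\ge0$ and $\theta=\sigma/(1+v)$,*

$$\|\nu_\theta\|\le\eta\|\nu\|+e^{C_\eta(1+kv^2)}\|\nu_\sigma\|.$$

Applying both with $\eta/2$, and using monotonicity in the noise level, gives our main inequality.

**Theorem 4.5 (Bridging inequality).** *For $\nu$ as above, $0\le t\le s/2$, $u,v\ge0$ and $\sigma\le(1+u)(1+v)s$,*

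$$\|\nu_t\|\le\eta\|\nu\|+e^{C_\eta(1+ku^2)}\big(\|\nu_t\|-\|\nu_s\|\big)+e^{C_\eta(1+kv^2)}\|\nu_\sigma\|.$$

The contraction theorem of [1] shows that noise eventually merges two distributions. Theorem 4.5 bounds how suddenly they can merge.

*Proof of Theorem 4.1(i).* By Lemma A.3, $d_{\rm TV}(\hat q,p_\sigma)\le14\delta$ with probability at least $1-\delta$. On this event $p$ is feasible, so the algorithm finds some $p'$.

The measure $\nu=p-p'$ is supported on a set of intrinsic dimension at most $2k$. It satisfies (3.2) and $\|\nu_\sigma\|\le56\delta$. Apply Theorem 4.5 with $\eta=1/20$, $u=ca$ and $v=cb$, where $c$ is small enough that $2C_\eta c^2\le1/2$. This gives

$$\|\nu_t\|\le\tfrac1{20}\|\nu\|+C(\sqrt\varepsilon+\sqrt\delta).$$

Since $\|\nu\|\le2$, the expected error is at most $\frac1{20}+C(\sqrt\varepsilon+\sqrt\delta)+\delta\le\frac1{10}$. If $t=0$, the term $\|\nu\|/20$ can be moved to the left side. ∎

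> **Takeaway 1:** A narrow hole, or a wide hole between sufficiently accurate sources, can be crossed without clean data. The threshold does not depend on the ambient dimension.

**Matching crops do not close the hole.** Ambient-o admits a source at low noise when its crops are distributed like those of the target. The lower bound survives this requirement.

**Proposition 4.6.** *Let $k$ be even, and fix two disjoint blocks of $k/2$ coordinates. After adjusting $c$ and $C$, the lower bound in Theorem 4.1(ii) holds for instances with two further properties. The kernel $R$ acts on each block separately, and $p$ and $q$ have identical marginals on every set of coordinates that misses one of the blocks.*

If the blocks sit in opposite corners of an image, this covers every crop too small to meet both.

> **Takeaway 2:** Past the threshold, clean data is unavoidable in the worst case. This remains true when one bad source has exact crop marginals, an accurate local sampler at low noise and an accurate distribution at high noise.

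## 5 Limitations and Future Work

Our results are information-theoretic. Algorithm 1 treats $R$ as a known kernel and solves a feasibility problem for which we give no efficient method. The problem is convex when the supporting set is known, which may be a starting point for a training objective.

The threshold is sharp up to the constants multiplying $a$ and $b$. We have not optimized these constants or the number of bad samples. The lower bound is a worst-case statement, and natural images may be easier. Finally, Lemma A.1 uses the flatness of the pieces of $S$, and we leave the extension to general curved manifolds open.

## 6 Conclusion

Can bad data replace clean data? The answer depends on the width of the donut hole, the accuracy of the sources on its two sides and the intrinsic dimension. On one side of an explicit threshold, no clean samples are needed. On the other, every method needs exponentially many in the worst case.

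## A Theoretical Results

The proofs use three tools, collected in Section A.5: a net $N_\tau$ of $S$ (Lemma A.5), a splitting of the Gaussian channel (Lemma A.6), and the two-constants theorem (Fact A.7).

### A.1 Upward extension

*Proof of Lemma 4.3.* Normalize $\|\nu\|=1$. Let $\mu=|\nu|$ and $\kappa=\eta/9$.

**The case $t=0$.** Draw $X\sim\mu$ and give it the label $\frac{d\nu}{d\mu}(X)\in\{\pm1\}$. The least probability of error in predicting this label from $X+\tau Z$ is $(1-\|\nu_\tau\|)/2$.

Set $\tau=\sqrt2\,\theta$, and let $z(y)$ be the point of $N_\tau$ nearest to $y$. Let $P_\lambda$ be the joint law of

$$X,\qquad Y=X+\tau Z,\qquad W=\lambda\,(X-z(Y))+Z'.$$

By Lemma A.6, observing $(Y,W)$ corresponds to noise level $\theta$ when $\lambda=\lambda_0:=1/\tau$. It corresponds to level $s$ when $\lambda=\lambda_1:=\sqrt{2(1+u)^2-1}/\tau$. Since $0\le\lambda_1-\lambda_0\le2u/\tau$, (A.5) gives

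$$\mathrm{KL}(P_{\lambda_0}\|P_{\lambda_1})=\tfrac12(\lambda_1-\lambda_0)^2\,\mathbb E|X-z(Y)|^2\le256ku^2.$$

Let $E$ be the event that the predictor which is optimal under $P_{\lambda_1}$ errs. By data processing,

$$P_{\lambda_0}(E)\log\frac1{P_{\lambda_1}(E)}\le256ku^2+1.$$

So if $1-\|\nu_s\|\le e^{-(256ku^2+1)/\kappa}$, then $1-\|\nu_\theta\|\le2P_{\lambda_0}(E)\le2\kappa$. It follows by homogeneity that every signed measure on $S$ satisfies

$$\|\nu\|-\|\nu_\theta\|\le2\kappa\|\nu\|+e^{(256ku^2+1)/\kappa}\big(\|\nu\|-\|\nu_s\|\big), \tag{A.1}$$

because the last term exceeds $\|\nu\|$ when that condition fails.

**The case $0<t\le s/2$.** Put $\Delta=e^{-C_\eta(1+ku^2)}$, with $C_\eta$ large. It suffices to show that $\|\nu_t\|-\|\nu_s\|\le\Delta$ implies $\|\nu_t\|-\|\nu_\theta\|\le\eta$. We do this by pulling the sign of $\nu_t$ back to a labeling of $S$.

Let $f$ and $g$ be the $\pm1$-valued signs of the densities of $\nu_t$ and $\nu_s$. Put $s'=\sqrt{s^2-t^2}\ge\sqrt3\,t$ and

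$$e_\pm(y)=\Pr[g(y+s'Z)=\mp1].$$

Then $\int e_{f(y)}(y)\,|\nu_t|(dy)\le\Delta/2$. By Markov's inequality, the sets

$$A_\pm=\{y: f(y)=\pm1,\ e_\pm(y)\le\sqrt\Delta\}$$

together carry all but $\sqrt\Delta/2$ of the mass of $|\nu_t|$. Define

$$S_\pm=\{x\in S:\Pr[x+tZ\in A_\pm]\ge\kappa\}.$$

For $x\in S_\pm$, Gaussian concentration [16] gives

$$\Pr[\operatorname{dist}(x+tZ,A_\pm)\ge mt]\le e^{-m^2/4}/\kappa.$$

Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives $e_\pm(y)\le e_\pm(y')^{1/2}e^{|y-y'|^2/2s'^2}$. Taking $m^2=\frac35\log(1/\Delta)$, we obtain

$$\Pr[g(x+sZ)=\mp1]\le\Delta^{1/4}e^{m^2/6}+e^{-m^2/4}/\kappa\le\Delta':=2\Delta^{3/20}/\kappa .$$

For large $C_\eta$ we have $\Delta'<1/2$, so $S_+$ and $S_-$ are disjoint. The measure $\nu'=(1_{S_+}-1_{S_-})\mu$ satisfies $\|\nu'\|-\|\nu'_s\|\le2\Delta'$. For large $C_\eta$, (A.1) then gives $\|\nu'\|-\|\nu'_\theta\|\le4\kappa$.

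Let $g'$ be the sign of $\nu'_\theta$, and let $X\to X_t\to X_\theta$ be the forward diffusion started from $\mu$. We have

$$\sum_\pm\Pr[X\in S_\pm,\ g'(X_\theta)=\mp1]\le2\kappa,\qquad \sum_\pm\Pr[X\notin S_\pm,\ X_t\in A_\pm]\le2\kappa.$$

Test $\nu_\theta$ against $g'$ and use $|\nu_t|\le\mu_t$. This yields

$$\|\nu_t\|-\|\nu_\theta\|\le\sqrt\Delta+2\sum_\pm\Pr[X_t\in A_\pm,\ g'(X_\theta)=\mp1]\le\sqrt\Delta+8\kappa\le\eta. \qquad ∎$$

### A.2 Downward extension

Making the noise variance complex would cost a factor exponential in $d$. We make the signal gain complex instead. For real vectors $x,y$ and $\alpha\in\mathbb C$, the holomorphic extension of $\phi_\tau$ satisfies

$$|\phi_\tau(y-\alpha x)|=e^{(\operatorname{Im}\alpha)^2|x|^2/2\tau^2}\,\phi_\tau\big(y-(\operatorname{Re}\alpha)x\big). \tag{A.2}$$

For wide holes, we offset the exponential factor with a Gaussian window. The next lemma shows that noisy observations control such windows on $S$.

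**Lemma A.1 (Gaussian windows).** *Let $z\in\mathbb R^d$, and let $\xi$ be a signed measure on $S\cap B(z,\rho)$ with $\|\xi\|\le1$. Suppose that $\|\xi_{1/\lambda}\|\le e^{-J}$ and $\lambda^2\rho^2\le J/6$. Then, for $0\le\beta\le\lambda^2/6$,*

$$\Big|\int e^{-\beta|x-z|^2}\xi(dx)\Big|\le2e^{k-J/8}.$$

*Proof.* Translate so that $z=0$, and let

$$L=\int e^{\lambda\langle x,Z\rangle-\lambda^2|x|^2/2}\,\xi(dx).$$

Then $\|L\|_1=\|\xi_{1/\lambda}\|\le e^{-J}$. Minkowski's inequality gives $\|L\|_3\le e^{\lambda^2\rho^2}\le e^{J/6}$. Hence $\|L\|_2\le\|L\|_1^{1/4}\|L\|_3^{3/4}\le e^{-J/8}$.

Let $M_m=\int x^{\otimes m}\xi(dx)$. Since

$$\|L\|_2^2=\iint e^{\lambda^2\langle x,x'\rangle}\xi(dx)\xi(dx')=\sum_{m\ge0}\frac{\lambda^{2m}}{m!}\|M_m\|_{\rm HS}^2,$$

we have $\|M_{2m}\|_{\rm HS}\le e^{-J/8}\lambda^{-2m}\sqrt{(2m)!}\le e^{-J/8}\lambda^{-2m}2^m m!$.

View $M_{2m}$ as an operator on $(\mathbb R^d)^{\otimes m}$. Its trace is $\int|x|^{2m}d\xi$, and its range lies in the span of $\{x^{\otimes m}:x\in S\}$. Each affine piece of $S$ lies in a linear space of dimension at most $k+1$. The rank is therefore at most $e^k\binom{m+k}{k}\le e^{2k}2^m$. From $|\operatorname{tr}M|\le\sqrt{\operatorname{rank}M}\,\|M\|_{\rm HS}$ we get

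$$\frac{\beta^m}{m!}\Big|\int|x|^{2m}d\xi\Big|\le e^{k-J/8}\big(2^{3/2}\beta/\lambda^2\big)^m\le e^{k-J/8}\,2^{-m}.$$

Sum over $m$. ∎

**Lemma A.2 (Bounded support).** *Let $r=\tau/\theta\ge1$ and $J=Akr^2$, where $A$ is sufficiently large in terms of $\eta$ alone. Suppose that $\nu$ is supported on the intersection of $S$ with a ball of radius $10\tau\sqrt J$. Then $\|\nu_\theta\|\le\eta\|\nu\|+e^J\|\nu_\tau\|$.*

*Proof.* We may assume that $\|\nu\|=1$ and $\|\nu_\tau\|\le e^{-J}$. We must show that $\|\nu_\theta\|\le\eta$.

Let $N$ consist of the points of $N_\theta$ within $\theta\sqrt k$ of the support of $\nu$. Then $|x-z|\le21\tau\sqrt J$ for every $x$ in the support and every $z\in N$. By (A.3) with $\beta=1/(441Ar^4)$, and for large $A$,

$$|N|\le e^{2k}(1+21\sqrt A\,r^2)^k\le e^{J/32}.$$

Let $g_z$ equal the sign of $\nu_\theta$ on the Voronoi cell of $z\in N$, and zero elsewhere. For $\alpha,\beta\in\mathbb C$, define

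$$h_z^\alpha(x)=\int g_z(y)\,\phi_\theta\big(y-z-\alpha(x-z)\big)\,dy,\qquad \Phi(\alpha,\beta)=\sum_{z\in N}\int h_z^\alpha(x)\,e^{-\beta|x-z|^2/\theta^2}\,\nu(dx).$$

The function $\Phi$ is entire, and $\Phi(1,0)=\|\nu_\theta\|$. Fix $\beta\in[2,3]$ and put $F(\zeta)=\zeta^k\,\Phi(\zeta,\beta\zeta)$.

*Step 1: $F$ is small on a short segment.* Let $0<\zeta\le\ell:=10^{-5}/r^2$. Then $h_z^\zeta(x)=\mathbb E\,\tilde g(x+(\theta/\zeta)Z)$ for some function with $|\tilde g|\le1$, and $\theta/\zeta\ge\sqrt2\,\tau$. By (A.6), the measure $\xi=h_z^\zeta\nu$ satisfies $\|\xi_{\sqrt2\tau}\|\le e^{-J}$.

Apply Lemma A.1 with $\rho=21\tau\sqrt J$ and $\lambda=1/(52\tau)$. The hypotheses hold because $21^2/52^2<1/6$ and $\beta\zeta/\theta^2\le\lambda^2/6$. Therefore

$$|F(\zeta)|\le2|N|e^{k-J/8}\le e^{-J/16}.$$

*Step 2: $F$ is bounded on a disc.* If $|\zeta-1|<1$, then $|\zeta|^2<2\operatorname{Re}\zeta$. By (A.2) and $\beta\ge2$,

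$$\big|h_z^\zeta(x)\,e^{-\beta\zeta|x-z|^2/\theta^2}\big|\le e^{-|\zeta|^2|x-z|^2/2\theta^2}.$$

Summing with (A.3) gives $|F(\zeta)|\le e^k(|\zeta|+\sqrt2)^k\le e^{3k}$.

The segment $(0,\ell]$ is a radial slit of this disc. By Fact A.7,

$$|\Phi(1,\beta)|=|F(1)|\le e^{3k-J\ell/(16\pi)}=e^{(3-cA)k}\qquad\text{for all }\beta\in[2,3].$$

*Step 3: removing the window.* The quantity $|h_z^1(x)|$ is at most the probability that $x+\theta Z$ lies in the cell of $z$. So (A.4) gives $|\Phi(1,\beta)|\le e^{4k}$ on the half-plane $\operatorname{Re}\beta>-1/32$. Apply Fact A.7 to this half-plane, the segment $[2,3]$ and the point $0$. For a universal $\gamma>0$,

$$\|\nu_\theta\|=\Phi(1,0)\le e^{4k+\gamma(3-cA)k}.$$

This is at most $\eta$ when $A$ is large. ∎

*Proof of Lemma 4.4.* Normalize $\|\nu\|=1$. Put $\tau=\sqrt2\,\sigma$, and let $z(y)$ be the point of $N_\tau$ nearest to $y$.

**The case $v\le1$.** Let $\lambda(\zeta)=(1+2v\zeta)/\tau$ and

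$$m_\zeta(y,w)=\int\phi_\tau(y-x)\,\phi_1\big(w-\lambda(\zeta)(x-z(y))\big)\,\nu(dx).$$

We have three bounds:

- For $\zeta\in[-1,0]$, $|\lambda(\zeta)|\le1/\tau$. Lemma A.6 gives $\|m_\zeta\|_1\le\|\nu_\sigma\|$.
- Since $\tau^{-2}+\lambda(1)^2\ge\theta^{-2}$, the same lemma gives $\|m_1\|_1\ge\|\nu_\theta\|$.
- For $|\operatorname{Im}\zeta|<1/8$, we have $(\operatorname{Im}\lambda)^2/2\le v^2/(32\tau^2)$. Then (A.2) and (A.4) bound the integral of the absolute value of the integrand by $e^{4kv^2}$.

By Cauchy's formula and Fubini's theorem, $F(\zeta)=\iint\operatorname{sign}(m_1)\,m_\zeta$ is holomorphic on this strip. Fact A.7 yields

$$\|\nu_\theta\|\le e^{4kv^2}\|\nu_\sigma\|^\gamma$$

for a universal $\gamma>0$. Thus either $\|\nu_\theta\|\le\eta$ or $\|\nu_\sigma\|\ge(\eta e^{-4kv^2})^{1/\gamma}$. The claim follows in both cases.

**The case $v>1$.** Take $J$ from Lemma A.2, with $\eta/2$ in place of $\eta$. Here $r=\sqrt2(1+v)\le3v$, so $J\le C_\eta kv^2$.

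For $z\in N_\tau$, let $w_z(x)=\Pr[z(x+\tau Z)=z]$. Let $\nu^z$ be the restriction of $w_z\nu$ to $B(z,10\tau\sqrt J)$. By (A.4), these restrictions discard total mass at most $e^{4k-100J/32}\le e^{-2J}$. By (A.6),

$$\sum_z\|\nu^z_\tau\|\le\|\nu_\sigma\|+e^{-2J}.$$

Apply Lemma A.2 to each $\nu^z$ and sum:

$$\|\nu_\theta\|\le e^{-2J}+\eta/2+e^J\big(\|\nu_\sigma\|+e^{-2J}\big)\le\eta+e^J\|\nu_\sigma\|. \qquad ∎$$

### A.3 Sample sizes

**Lemma A.3.** *From $d\,\big(k(1+1/\sigma)/\delta\big)^{Ck}$ samples of $q_\sigma$, one can compute $\hat q$ such that $d_{\rm TV}(\hat q,p_\sigma)\le14\delta$ with probability at least $1-\delta$.*

*Proof.* Put $\rho=\sqrt{k/\delta}$ and $K=1+2\rho/(\sigma\delta)$. Fix a $\sigma\delta$-net of $B(0,\rho)\subset\mathbb R^d$ with at most $K^d$ points. Approximate any $p\in\mathcal P_k$ in three steps.

1. Move the mass outside $B(0,\rho)$ to the origin.
2. Cover the remaining support by $m\le e^kK^k$ balls of radius $\sigma\delta$ centered in $B(0,\rho)$. Move the mass assigned to each ball to a net point nearest its center.
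3. Round the weights to multiples of $1/\lceil(m+1)/\delta\rceil$.

Each step changes $p_\sigma$ by at most $\delta$ in $d_{\rm TV}$. For the second step, use $d_{\rm TV}(\mathcal N(x,\sigma^2I),\mathcal N(x',\sigma^2I))\le|x-x'|/2\sigma$. We obtain a finite $3\delta$-cover $\mathcal C$ of $\{p_\sigma:p\in\mathcal P_k\}$ with

$$\log|\mathcal C|\le d\,\big(k(1+1/\sigma)/\delta\big)^{Ck}.$$

Let $\hat q\in\mathcal C$ be the minimum distance estimate [17, Chapter 6]. With $C\delta^{-2}\log(|\mathcal C|/\delta)$ samples, and with probability at least $1-\delta$, it satisfies

$$d_{\rm TV}(\hat q,q_\sigma)\le3\min_{f\in\mathcal C}d_{\rm TV}(f,q_\sigma)+\delta\le13\delta.$$

Now use (3.1). ∎

*Proof of the upper bound in Theorem 4.1(ii).* Let $\theta=(1+ca)s\le1$ and $\kappa=10^{-5}$. The event $G=\{|X|\le\sqrt{k/\kappa}\}$ has probability at least $1-\kappa$. Let $M$ be the number of points of $N_\theta$ within $\rho=\sqrt{k/\kappa}+\theta\sqrt k$ of the origin. By (A.3) with $\beta=k\theta^2/\rho^2$, we have $M\le(C/\theta)^k$.

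Let $Q$ be the average of $\phi_\theta(\cdot-z)$ over these points. On $G$, one of them is within $\theta\sqrt k$ of $X$, so $\int\phi_\theta(y-X)^2/Q(y)\,dy\le Me^k$.

Let $\tilde p$ be the empirical distribution of the clean samples. Splitting according to $G$ and applying Cauchy–Schwarz gives

$$\mathbb E\|\tilde p_\theta-p_\theta\|\le2\kappa+\int\Big(\frac{\mathbb E[\phi_\theta(y-X)^21_G]}{n}\Big)^{1/2}dy\le2\kappa+\Big(\frac{Me^k}{n}\Big)^{1/2}.$$

So $(C/\theta)^k$ samples give $d_{\rm TV}(\tilde p_\theta,p_\theta)<0.01$ with probability at least $0.99$.

Choose $p'\in\mathcal P_k$ with $d_{\rm TV}(p'_sR,p'_t)\le\varepsilon$ and $d_{\rm TV}(p'_\theta,\tilde p_\theta)<0.01$. The choice can be made measurably because $L^1$ is separable. By (3.2) and Lemma 4.3 with $u=ca$ and $\eta=1/20$, the expected error of $p'_t$ is at most

$$0.01+0.02+0.05+C\sqrt\varepsilon\le0.1.$$

Finally, $\theta\ge cs(1+a)$. ∎

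### A.4 Hiding bits in the hole

**Lemma A.4.** *Let $\varepsilon,\delta\le c$ and $\sigma/s\ge(1+Ca)(1+Cb)$. Put $\rho=C_0\,s(1+a)\sqrt k$, for a suitable universal $C_0\ge3$. Let $z_1,\dots,z_L\in\mathbb R^k$ have pairwise distances greater than $30\rho$. Then there are pairs $\mu_j^0,\mu_j^1$ of mutually singular discrete probability measures, and a single decoder $D:\mathbb R^k\to\mathbb R^k$, such that for all $i,j$:*

- *(a) $\int|x-z_j|^2\,d\mu_j^i\le\rho^2$;*
- *(b) $d_{\rm TV}\big((\mu_j^0)_\sigma,(\mu_j^1)_\sigma\big)\le\delta$;*
- *(c) $\Pr[D(X+sZ)\ne X]\le\varepsilon/8$ for $X\sim\mu_j^i$.*

*Proof.* **Case 1: $\max(a,b)\le1/160$.** We use a random code. Rescale so that $s=1$, and put $w=160\max(a,b)\le1$. For $C\ge160$ we have $\sigma\ge1+w$, and by monotonicity we may take $\sigma=1+w$. Let

$$\gamma=w/40,\qquad E=e^{-k\gamma^2/8}=\min(\varepsilon,\delta)^2.$$

For $X\sim\mathcal N(0,I_k)$ and $Y=X+\tau Z$, the information density is

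$$\imath_\tau=kI_\tau+\frac{|Y|^2}{2(1+\tau^2)}-\frac{|Z|^2}{2},\qquad I_\tau=\tfrac12\log(1+\tau^{-2}).$$

Chi-squared tail bounds give $\Pr[|\imath_\tau-kI_\tau|\ge k\gamma]\le4E$. Also $I_1-I_\sigma\ge w/10=4\gamma$, because $-dI_\tau/d\tau\ge1/10$ on $[1,2]$.

Draw $2M$ independent codewords from $\mathcal N(0,I_k)$, where $M=\lceil e^{k(I_1-2\gamma)}\rceil$. Let $\mu^0$ and $\mu^1$ be uniform on the two halves. We use two standard bounds, valid for every threshold $T$.

- Shannon's bound [18] says that the expected decoding error is at most $\Pr[\imath_1\le T]+2Me^{-T}$. For $T=k(I_1-\gamma)$, this is at most $8E$.
- The soft covering bound [10] says that $\mathbb E\|\mu^i_\sigma-\mathcal N(0,(1+\sigma^2)I)\|\le2\Pr[\imath_\sigma>T]+(e^T/M)^{1/2}$. For $T=k(I_\sigma+\gamma)$, this is at most $9E$.

Count $|X+Z|>4\sqrt k$ as a decoding failure too. This adds at most $e^{-k}\le E$. The average second moment, the average failure probability and $d_{\rm TV}(\mu^0_\sigma,\mu^1_\sigma)$ then have expectations at most $k$, $9E$ and $9E$.

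By Markov's inequality, some codebook with distinct codewords keeps all three within four times these bounds. Each half has second moment at most $8k\le\rho^2$ and failure probability at most $72E\le\varepsilon/8$. The distance at level $\sigma$ is at most $36E\le\delta$.

Let $\mu_j^i$ be the translate of $\mu^i$ by $z_j$. The decoder finds the nearest $z_j$ and then decodes the translated code.

**Case 2: $\max(a,b)>1/160$.** By enlarging $C$, we may assume that $\sigma\ge C_1s(1+a)(1+b)$ for any desired universal $C_1$.

By the Conway–Thompson theorem [19, Chapter II], $\mathbb R^k$ contains a self-dual lattice with minimum distance at least $c_0\sqrt k$, where $c_0>0$ is universal. Multiply it by $10s(1+a)/c_0$ to get a lattice $\Lambda$, and let $D$ round to $\Lambda$. At every point of $\Lambda$, the error probability is at most

$$\Pr\big[|Z|\ge5(1+a)\sqrt k\big]\le e^{-(4+5a)^2k/2}\le\varepsilon/8.$$

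Let $\Gamma=2\Lambda$, and let $\Gamma_0,\Gamma_1$ be distinct cosets of $\Gamma$ in $\Lambda$. By self-duality, $2\pi\Gamma^*$ has minimum distance at least $2\Omega$, where

$$\Omega=\frac{\pi c_0^2\sqrt k}{20\,s(1+a)}.$$

Let $\psi$ be the real function with $\|\psi\|_2=1$ whose Fourier transform is a positive multiple of $(\Omega^2/4-|\xi|^2)_+$. A radial integration gives

$$\int|x|^2\psi^2=\frac{\|\nabla\hat\psi\|_2^2}{\|\hat\psi\|_2^2}=\frac{2k(k+4)}{\Omega^2}\le\rho^2$$

for suitable $C_0$. Define

$$\mu_j^i=\operatorname{covol}(\Gamma)\sum_{x\in\Gamma_i}\psi(x-z_j)^2\,\delta_x.$$

For $|\xi|\le\Omega$, the two functions $\psi(x-z_j)e^{\pm \mathrm i\langle\xi,x\rangle/2}$ have spectra in $B(0,\Omega)$. The translates of this ball by $2\pi\Gamma^*$ have disjoint interiors. By Parseval's identity, the inner product of the two functions therefore equals $\operatorname{covol}(\Gamma)$ times their discrete inner product over $\Gamma_i$.

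Thus $\mu_j^i$ and the density $\psi(\cdot-z_j)^2$ have the same characteristic function on $B(0,\Omega)$. In particular they have the same mass and second moments, which proves (a). Property (c) holds because the supports lie in $\Lambda$.

For (b), let $\chi$ be obtained from $\sqrt{\phi_\sigma}$ by deleting all frequencies outside $B(0,\Omega/2)$. Then $\chi^2$ is integrable and has spectrum in $B(0,\Omega)$, so $(\mu_j^0-\mu_j^1)\circledast\chi^2=0$. By Cauchy–Schwarz and Plancherel,

$$d_{\rm TV}\big((\mu_j^0)_\sigma,(\mu_j^1)_\sigma\big)\le\|\phi_\sigma-\chi^2\|_1\le2\|\sqrt{\phi_\sigma}-\chi\|_2=2\Pr[|Z|>\sigma\Omega]^{1/2}.$$

For large $C_1$ we have $\sigma\Omega\ge5(1+b)\sqrt k$, and the right side is at most $\delta$. ∎

*Proof of the lower bound in Theorem 4.1(ii).* We use (a) only with the weaker bound $2\rho^2$, and (c) only with $\varepsilon/4$. This lets us reuse the argument for Proposition 4.6.

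Take a maximal $31\rho$-separated set $z_1,\dots,z_L$ in $B(0,\sqrt k/2)\subset\mathbb R^k$. Comparing volumes gives $L\ge(\sqrt k/(62\rho))^k$. Identify $\mathbb R^k$ with a coordinate subspace of $\mathbb R^d$, and let $D$ ignore the other coordinates. For $\omega\in\{0,1\}^L$, put

$$p^\omega=\frac1L\sum_j\mu_j^{\omega_j},\qquad q=\frac1{2L}\sum_j(\mu_j^0+\mu_j^1).$$

*Admissibility.* Since $s(1+a)\le c$, we have $\mathbb E_{p^\omega}|X|^2\le k/2+4\rho^2\le k$. Hence $p^\omega\in\mathcal P_k$. By (b), $d_{\rm TV}(p^\omega_\sigma,q_\sigma)\le\delta$.

Let $R$ be the conditional law of $X_t$ given $X_s$ when $X\sim q$. It can be sampled by drawing $X'$ from the posterior of $X$ given $X_s$, and then sampling the Brownian bridge from $X'$ to $X_s$.

Under $q$, the pairs $(X,X_s)$ and $(X',X_s)$ have the same law. Comparing both $X$ and $X'$ with $D(X_s)$ gives $\Pr[X'\ne X]\le\varepsilon/2$. Since $p^\omega\le2q$, this probability is at most $\varepsilon$ when $X\sim p^\omega$. Coupling the bridges from $X$ and $X'$ shows that $d_{\rm TV}(p^\omega_sR,p^\omega_t)\le\varepsilon$.

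So every triple $(p^\omega,q,R)$ is admissible, and neither $q$ nor $R$ depends on $\omega$.

*Separation.* Suppose that $\omega$ and $\omega'$ differ in $h$ places, and let $\nu=p^\omega-p^{\omega'}$. The balls $B(z_j,15\rho)$ are disjoint, and each $\mu_j^i$ gives its ball mass at least $0.99$. Mutual singularity gives $\|\nu\|\ge(1.98-0.02)h/L$. Pushing $\nu_s$ through the decoder gives

$$\|\nu_t\|\ge\|\nu_s\|\ge\|\nu\|-\varepsilon h/L\ge1.9\,h/L.$$

*Risk.* Draw $\omega$ uniformly, and reveal the index $j$ and the bit $\omega_j$ behind each clean sample. The unrevealed bits remain independent and uniform. Any estimate of $\omega$ therefore has expected Hamming error at least $(L-n)/2$.

Given $\hat p$, choose $\hat\omega$ to minimize $d_{\rm TV}(\hat p,p_t^{\hat\omega})$. By the triangle inequality, whenever $n\le L/2$,

$$\mathbb E\,d_{\rm TV}(\hat p,p^\omega_t)\ge\tfrac12\,\mathbb E\,d_{\rm TV}(p_t^{\hat\omega},p_t^\omega)\ge0.475\cdot\frac{L-n}{2L}>\frac1{10}.$$

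Hence $n^\star>L/2\ge\big(c/(s(1+a))\big)^k$. ∎

*Proof of Proposition 4.6.* Construct the centers and the measures $\mu_j^i$ in dimension $k/2$. This multiplies $a$ and $b$ by $\sqrt2$, which affects only the constants. On the two blocks, define

$$\mu_{jl}^{m}=\tfrac12\sum_{i\in\{0,1\}}\mu_j^i\otimes\mu_l^{i\oplus m},\qquad m\in\{0,1\}.$$

These are $L^2$ mutually singular pairs, with centers $(z_j,z_l)$. They satisfy (a) with $2\rho^2$ and (c) with $\varepsilon/4$. They satisfy (b) because

$$\mu_{jl}^0-\mu_{jl}^1=\tfrac12(\mu_j^0-\mu_j^1)\otimes(\mu_l^0-\mu_l^1).$$

The preceding proof gives $n^\star>L^2/2$, which is the required bound.

The marginal of $\mu_{jl}^m$ on either block does not depend on $m$, and all coordinates outside the blocks are zero. So every $p^\omega$ has the stated marginals in common with $q$. Finally, $q$ is a product over the two blocks, so its reverse diffusion acts on them separately. ∎

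### A.5 Auxiliary Lemmas

Let $N_\tau$ be the union of cubic grids of spacing $2\tau$, one in each affine piece of $S$. Every point of $S$ is within $\tau\sqrt k$ of $N_\tau$. Ties between nearest points are broken in a fixed order.

**Lemma A.5 (Nets).** *For every $x\in\mathbb R^d$ and $\beta>0$,*

$$\sum_{z\in N_\tau}e^{-\beta|x-z|^2/\tau^2}\le e^k(1+\beta^{-1/2})^k. \tag{A.3}$$

*Let $N\subset N_\tau$, let $z(y)$ be the point of $N$ nearest to $y$, and suppose that $\operatorname{dist}(x,N)\le\tau\sqrt k$. Then, for $0\le\alpha\le1$,*

$$\mathbb E\exp\Big(\frac{\alpha\,|x-z(x+\tau Z)|^2}{32\tau^2}\Big)\le e^{4\alpha k}, \tag{A.4}$$

$$\mathbb E|x-z(x+\tau Z)|^2\le128k\tau^2. \tag{A.5}$$

*Proof.* For real $y$, $\sum_{n\in\mathbb Z}e^{-4\beta(n-y)^2}\le1+\sqrt{\pi/(4\beta)}\le1+\beta^{-1/2}$. Multiply over the coordinates of a piece and sum over the pieces to get (A.3).

Let $z_0\in N$ be within $\tau\sqrt k$ of $x$, and suppose that $|x-z|>\tau\sqrt k$. The half-space of points at least as close to $z$ as to $z_0$ has distance from $x$ equal to

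$$\frac{|x-z|^2-|x-z_0|^2}{2|z-z_0|}\ge\frac{|x-z|-\tau\sqrt k}{2}.$$

The Gaussian tail bound gives

$$\Pr[z(x+\tau Z)=z]\le e^{k/8-|x-z|^2/(16\tau^2)},$$

and this is trivially true for the remaining $z$. By (A.3), the expectation in (A.4) at $\alpha=1$ is at most $e^{9k/8}(1+\sqrt{32})^k\le e^{4k}$. Jensen's inequality gives the other values of $\alpha$, and also (A.5). ∎

**Lemma A.6 (Splitting the channel).** *Let $\lambda$ be real, let $\theta^{-2}=\tau^{-2}+\lambda^2$, and let $z(\cdot)$ be measurable. The image of $\nu$ under the channel*

$$x\mapsto\big(Y,\ \lambda(x-z(Y))+Z'\big),\qquad Y=x+\tau Z,$$

*has norm $\|\nu_\theta\|$. Moreover, let $\tau^{-2}+\tau'^{-2}\le\sigma^{-2}$, let $\sum_j|g_j|\le1$ pointwise, and put $h_j(x)=\mathbb E\,g_j(x+\tau Z)$. Then*

$$\sum_j\|(h_j\nu)_{\tau'}\|\le\|\nu_\sigma\|. \tag{A.6}$$

*Proof.* Adding $\lambda z(Y)$ to the second output is a measurable bijection. An invertible linear map then turns $(x+\tau Z,\lambda x+Z')$ into an observation of $x$ at noise level $\theta$, together with independent noise. Neither operation changes the norm.

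For (A.6), let $m(y,y')=\int\phi_\tau(y-x)\phi_{\tau'}(y'-x)\,\nu(dx)$. The first claim gives $\|m\|_1\le\|\nu_\sigma\|$. The density of $(h_j\nu)_{\tau'}$ at $y'$ is $\int g_j(y)\,m(y,y')\,dy$. Take absolute values, sum over $j$ and integrate. ∎

**Fact A.7 (Two-constants theorem [20, Chapter 4]).** *Let $U$ be an open disc, strip or half-plane, and let $I$ be a relatively closed segment in $U$ of positive length. Suppose that $F$ is holomorphic on $U$, that $|F|\le M$ on $U$ with $M\ge1$, and that $|F|\le m$ on $I$. Then, for $\zeta\in U\setminus I$,*

$$|F(\zeta)|\le M\,m^\gamma,$$

*where $\gamma>0$ is the harmonic measure of $I$ in $U\setminus I$ seen from $\zeta$. If $U$ is a unit disc, $\zeta$ is its center, and $I$ is a radial slit of length $\ell<1$ reaching the boundary, then*

$$\gamma=\frac2\pi\arcsin\frac{\ell}{2-\ell}\ge\frac\ell\pi.$$
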